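\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\hbF}{\hat{\mathbf{F}}}
\newcommand{\lmin}{\lambda^{\mathbf{F}}_{\min}}
\newcommand{\lmax}{\lambda^{\mathbf{F}}_{\max}}
\newcommand{\savg}{\sigma_{\mathrm{avg}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Descent for Linear Representation Learning\\ from Non-IID Non-Isotropic Data}
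\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression tasks that share a linear representation can pool their data to learn it. Zhang, Toso, Anderson and Matni proposed the algorithm \texttt{De-bias \& Feature-Whiten} (\texttt{DFW}) for doing so with dependent, non-isotropic covariates. Their main theorem says that one iteration contracts the distance to the true representation, up to a noise term that decreases with the total amount of data. We give a short proof of this guarantee in a corrected form. The proof follows one direction of the updated row space at a time, so the orthonormalization factor never has to be estimated, and it needs only two elementary net arguments. It also improves the contraction constant, removes a burn-in condition, and removes logarithmic factors from the rate. Correction is unavoidable, because the theorem is false as printed. Its basin of attraction can be too large by a factor of order $\sqrt r$, where $r$ is the rank, and it omits a bias that arises when the noise drives later covariates. We give counterexamples for both points, and show that subsampling removes the bias.
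\end{abstract}

\section{Introduction}

When many related tasks each have little data, it is natural to learn their common structure jointly. In the basic linear model of this idea, task $t\in\{1,\dots,T\}$ produces $N$ observations
\[
y_i^{(t)} = F_t\Phi_\star x_i^{(t)} + w_i^{(t)},
\]
and the goal is to recover the row space of the shared matrix $\Phi_\star$ with an error governed by all $TN$ samples. Zhang, Toso, Anderson and Matni \cite{ztam} designed \texttt{DFW} for covariates that are dependent in time and have task-specific covariances. The algorithm fits the weights $F_t$ on one batch, takes a preconditioned gradient step in $\Phi$ on another, and orthonormalizes.

Their main theorem is a descent inequality for one iteration, and its proof has three parts. The contraction factor is bounded by expanding the Gram matrix of the fitted weights. The noise is bounded by a self-normalized martingale inequality followed by the matrix Hoeffding inequality. The orthonormalization factor $R$ is bounded by expanding $RR^\top$. A further lemma reconciles the resulting rates, and a blocking argument is added for dependent data. We show that both expansions, both of these inequalities, and the reconciliation can be dropped.

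\paragraph{Contributions:}
\begin{itemize}[leftmargin=*, itemsep=1pt]
\item We treat contraction and orthonormalization together in one short deterministic lemma. In each direction, the loss from renormalizing is a small fraction of the progress made in that same direction.
\item We bound the noise of all tasks as a single martingale. Mixing enters the main proof only through the sample covariances, so independent and dependent covariates are handled at once.
\item We show that the statement printed in \cite{ztam} is false, and prove a corrected one. Remark~\ref{rem:compare} lists the differences, and Section~\ref{sec:counter} justifies the changes that are not improvements.
\end{itemize}

\begin{theorem}[main result, informal]
If $\Phi$ is close enough to $\Phi_\star$ and $N$ exceeds a burn-in, then with high probability one iteration of \texttt{DFW} gives
\[
\dist(\Phi_+,\Phi_\star)\le \rho\cdot\dist(\Phi,\Phi_\star)+\frac{C}{\sqrt{TN}}+\mathrm{bias},\qquad \rho\in(0,1).
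\]
The bias is zero if the noise is independent of the covariates, and is $\tilde O(1/N)$ in general.
\end{theorem}

The complete proof is in Appendix~\ref{app}. It uses no result from \cite{ztam}.

\subsection{Related Work}

\noindent\textbf{Alternating minimization-descent:} \texttt{DFW} builds on the schemes of Collins et al.\ \cite{collins} and Nayer and Vaswani \cite{nayer}. The closest earlier simplification is Vaswani's \cite{vaswani}, for noiseless, iid, isotropic Gaussian data. Like that proof, ours perturbs the singular values of the stacked weights and applies a net argument to the pooled samples. That proof bounds the contraction and $\|R^{-1}\|$ separately. In the notation below, it needs an initial distance of order $\lmin/(\sqrt r\,\lmax)$, whereas the theorem considered here involves only the square root of $\lmin/\lmax$. Writing a subspace angle as a maximum of ratios is standard in the analysis of the power method \cite{hardt}. Our observation is that one quadratic form controls both terms of the ratio.

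\smallskip
\noindent\textbf{Later analyses of \texttt{DFW}:} Lee et al.\ \cite{lee} adapt the original argument to adaptive control. Zhang et al.\ \cite{kfac} study a variant with a second preconditioner on iid Gaussian data. They also stack the task weights, and their noise term, like ours, is proportional to the step size and has no extra logarithm. A full-batch contraction bound appears in \cite[Prop.~B.1]{dopr}, with an initial distance linear in $\lmin/\lmax$. For sharp rates attained by spectral estimators with independent samples, see \cite{cai}.

\smallskip
\noindent\textbf{Dependent data:} Our probabilistic tools are classical: coupling and blocking \cite{berbee,yu}, convexity across independent subsamples \cite{hoeffding,janson}, and exponential supermartingales \cite{freedman}. It is also well known that least squares is biased in autoregressions \cite{hurwicz}, and that averaging local estimators leaves their bias intact \cite{zdw}. Our second counterexample is built on the coin-flipping bias of Miller and Sanjurjo \cite{miller}.

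\section{Problem Formulation}

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. The constants $c,C>0$, and those hidden by $\lesssim$, are universal. In a hypothesis, $\gtrsim$ hides a sufficiently large universal constant. We drop the task index when it is clear.

\paragraph{Regression Model.} The $T$ tasks are independent. Task $t$ observes $y_i=F_t\Phi_\star x_i+w_i$ for $i=1,\dots,N$, where $F_t\in\R^{d_y\times r}$ and $\Phi_\star\in\R^{r\times d_x}$ has orthonormal rows. The noise is a subgaussian martingale difference sequence: for some $\sigma_t>0$,
\begin{equation}\label{eq:noise}
\Ex\big[\exp(v^\top w_i)\mid x_{\le i},w_{<i}\big]\le \exp(\sigma_t^2\|v\|^2)\qquad\text{for all }v.
\end{equation}
We call the noise \emph{exogenous} if \eqref{eq:noise} also holds with $x_{\le N}$ in place of $x_{\le i}$. This is so when the pairs $(x_i,w_i)$ are independent. It is also so when the noise sequence is independent of the covariate sequence, however dependent the covariates are.

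\paragraph{Representation Recovery.} Only the row space of $\Phi_\star$ is identifiable. Let $P=I-\Phi_\star^\top\Phi_\star$.

\begin{definition}[Subspace distance]
For $\Phi\in\R^{r\times d_x}$ with orthonormal rows,
\[
\dist(\Phi,\Phi_\star):=\|\Phi P\|=\sqrt{1-\sigma_{\min}(\Phi_\star\Phi^\top)^2}.
\]
Equivalently, it is the maximum of $\|uP\|/\|u\|$ over nonzero $u$ in the row space of $\Phi$.
\end{definition}

\section{Descent for Linear Representation Learning}

We recall the algorithm in \S\ref{ss:alg}, explain the main idea in \S\ref{ss:idea}, and state the guarantees in \S\ref{ss:guar}.

\subsection{The \texttt{DFW} Update}\label{ss:alg}

Fix the current iterate $\Phi$, with orthonormal rows, and put $\eps=\dist(\Phi,\Phi_\star)$. Each task splits its data into the first $N_1$ and the last $N_2$ samples. Two independent batches, as in \cite{ztam}, are a special case, by concatenation. Let $X_{t,j},Y_{t,j},W_{t,j}$ have the covariates, labels and noise of batch $j$ as rows, and let $Z_t=X_{t,1}\Phi^\top$. With step size $\eta>0$, \texttt{DFW} computes
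\begin{align*}
\hat F_t&=Y_{t,1}^\top Z_t(Z_t^\top Z_t)^{-1},\\
\bar\Phi&=\Phi-\frac\eta T\sum_{t}\hat F_t^\top\big(\hat F_t\Phi X_{t,2}^\top-Y_{t,2}^\top\big)X_{t,2}(X_{t,2}^\top X_{t,2})^{-1}.
\end{align*}
It returns the row-orthonormal factor $\Phi_+$ of a thin QR decomposition $\bar\Phi=R\Phi_+$.

Let $\bF,\hbF\in\R^{Td_y\times r}$ stack the matrices $F_t/\sqrt T$ and $\hat F_t/\sqrt T$ vertically. Define the weight error and the gradient noise by
\[
D=\hbF-\bF\Phi_\star\Phi^\top,\qquad E=\frac1T\sum_t\hat F_t^\top W_{t,2}^\top X_{t,2}(X_{t,2}^\top X_{t,2})^{-1}.
\]
Substituting the regression model into the update gives
\begin{equation}\label{eq:update}
\bar\Phi=\Phi-\eta\hbF^\top(\hbF\Phi-\bF\Phi_\star)+\eta E .
\end{equation}
With $H=\eta\hbF^\top\hbF$, multiplication by $P$ and by $\Phi^\top$ yields
\begin{equation}\label{eq:two}
\bar\Phi P=(I-H)\Phi P+\eta EP,\qquad \bar\Phi\Phi^\top=I-\eta\hbF^\top D+\eta E\Phi^\top.
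\end{equation}

\subsection{The Cost of Bounding the Orthonormalization Separately}\label{ss:idea}

The usual starting point is $\dist(\Phi_+,\Phi_\star)\le\|R^{-1}\|\,\|\bar\Phi P\|$. This pairs the direction that makes the least progress with the direction that loses the most length, although the two may be different.

We instead follow a single vector $v^\top\bar\Phi$, with $\|v\|=1$. Ignore $E$ for the moment. By the first identity in \eqref{eq:two}, its component outside the true subspace is at most $(1-\frac12v^\top Hv)\eps$. By the second, its length is at least $1-\eta\|\hbF v\|\|Dv\|$. If $\|Dv\|$ is small compared with $\|\hbF v\|$, the loss of length is a small multiple of $v^\top Hv$, and the progress pays for it.

\subsection{Algorithm Guarantees}\label{ss:guar}

\begin{definition}[$\beta$-mixing]
For a sequence $(x_i)$ with common marginal law $\nu$, let
\[
\beta(k)=\sup_i\Ex\,\big\|\prob(x_{i+k}\in\cdot\mid x_{\le i})-\nu\big\|_{\mathrm{tv}}.
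\]
\end{definition}

\begin{assumption}[Subgaussian covariates, geometric mixing]\label{ass}
The covariates of task $t$ have a common marginal law $\nu_t$ with mean zero and covariance $\Sigma_t\succ0$, and $\Ex\exp(v^\top x_i)\le\exp(\gamma^2v^\top\Sigma_tv)$ for all $v$. Their mixing coefficients satisfy $\beta_t(k)\le\Gamma_t\mu_t^k$, with $\Gamma_t>0$ and $\mu_t\in[0,1)$.
\end{assumption}

Fix $\delta\in(0,1)$. Write $\ell=\log(T/\delta)$ and
\[
\lambda_t=\lambda_{\min}(\Sigma_t),\qquad \kappa=\max_t\frac{\|\Sigma_t\|}{\lambda_t},\qquad
\tau_t=\frac{\log(2\Gamma_tNT/\delta)}{\log(1/\mu_t)}\vee1,\qquad \tau=\max_t\tau_t .
\]

\begin{definition}[Task diversity and noise levels]
Let $\lmin>0$ and $\lmax$ be the extreme eigenvalues of $\bF^\top\bF=\frac1T\sum_tF_t^\top F_t$. Let $L=\frac1T\sum_t\|F_t\|^2$, so that $\lmax\le L\le r\lmax$. Set
\begin{gather*}
\sigma_0^2=\frac1T\sum_t\frac{\sigma_t^2\|F_t\|^2}{\lambda_t},\qquad
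\savg^2=\frac1T\sum_t\frac{\tau_t\sigma_t^2\|F_t\|^2}{\lambda_t},\\
\bar\sigma_{\bF}^2=\max\Big\{\max_t\frac{\sigma_t^2}{\|F_t\|^2\lambda_t},\ \frac1T\sum_t\frac{\sigma_t^2}{\lmin\lambda_t}\Big\}.
\end{gather*}
\end{definition}

The idea of \S\ref{ss:idea} gives the following deterministic statement, in which $E$ is arbitrary.

\begin{lemma}[Contraction]\label{lem:det}
If $\eps\le\frac1{60}$, $\|D\|\le\frac1{50}\sqrt{\lmin}$ and $\eta\le0.956/\lmax$, then
\[
\dist(\Phi_+,\Phi_\star)\le(1-0.94\,\eta\lmin)\,\eps+3\eta\|E\|.
\]
\end{lemma}

It remains to bound two norms, one for each batch.

\begin{proposition}[Weight error and noise]\label{prop:stat}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:burn}
\begin{gathered}
\eps\le\frac1{60}\sqrt{\frac{\lmin}{\kappa L}},\qquad N_2\gtrsim\tau\gamma^4(d_x+\ell),\\
N_1\gtrsim\max\big\{\tau\gamma^4(r+\ell),\ \bar\sigma_{\bF}^2(d_y+r+\ell)\big\}.
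\end{gathered}
\end{equation}
Then with probability at least $1-\delta$ the update is well defined, $\|D\|\le\frac1{50}\sqrt{\lmin}$, and
\[
\|E\|\lesssim\sigma_0\sqrt{\frac{d_x+\log(1/\delta)}{TN_2}}+\mathsf B,\qquad
\mathsf B:=\begin{cases}0&\text{if the noise is exogenous,}\\ \gamma^2\savg\,(d_x+\ell)/N_2&\text{otherwise.}\end{cases}
\]
\end{proposition}

Since $\kappa L\ge\lmin$, condition \eqref{eq:burn} gives $\eps\le\frac1{60}$. Substituting the proposition into the lemma therefore proves the theorem.

\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:burn} hold, and let $\eta\le0.956/\lmax$. With probability at least $1-\delta$,
\[
\dist(\Phi_+,\Phi_\star)\le(1-0.94\,\eta\lmin)\dist(\Phi,\Phi_\star)+C\eta\left(\sigma_0\sqrt{\frac{d_x+\log(1/\delta)}{TN_2}}+\mathsf B\right).
\]
\end{theorem}

For noise that is not exogenous, subsampling the second batch removes $\mathsf B$. This is the update that the blocking argument of \cite{ztam} analyzes. We need the covariates to forget past noise as well as past covariates, which in a stable linear system only shifts the lag by one.

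\begin{corollary}[Subsampled gradient]\label{cor:thin}
In the setting of Theorem~\ref{thm:main}, suppose that the bound on $\beta_t$ holds with conditioning on $(x_{\le i},w_{\le i})$. Let task $t$ keep only every $\lceil\tau_t\rceil$-th sample of its second batch. Then for any noise satisfying \eqref{eq:noise}, with probability at least $1-\delta$,
\[
\dist(\Phi_+,\Phi_\star)\le(1-0.94\,\eta\lmin)\dist(\Phi,\Phi_\star)+C\eta\,\savg\sqrt{\frac{d_x+\log(1/\delta)}{TN_2}}.
\]
\end{corollary}

\begin{remark}[Comparison with the printed theorem]\label{rem:compare}
For the same step sizes and for $\eps\le\frac1{100\kappa}\sqrt{\lmin/\lmax}$, the main theorem of \cite[\S3.3]{ztam} asserts
\begin{equation}\label{eq:printed}
\dist(\Phi_+,\Phi_\star)\le(1-0.897\,\eta\lmin)\,\eps+C\savg\sqrt{\frac{d_x+\ell}{TN_2}\log\frac{d_x}\delta}.
\end{equation}
(We read its factor $\max_t\kappa(\Sigma_t)^{-1}$ as $1/\kappa$, which is how its proof uses it.)

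Theorem~\ref{thm:main} is stronger in several respects. The contraction is faster, and the radius involves $\sqrt\kappa$ in place of $\kappa$. The leading noise term has no mixing time, no $\log T$ and no factor $\log(d_x/\delta)$. The noise-dependent condition on $N_1$ loses its factor $\tau$, and the noise-dependent condition on $N_2$ disappears. The remaining differences are corrections.
\begin{enumerate}[label=(\roman*), itemsep=1pt]
\item The radius involves $L$ in place of $\lmax$. It contains the printed radius whenever $L\le\frac{25}9\kappa\lmax$. In general the printed radius is too large (\S\ref{ss:radius}).
\item For noise that is not exogenous we have the term $\mathsf B$. It is absorbed by the rate in \eqref{eq:printed} when $N_2\ge\gamma^4T(d_x+\ell)$. In general a term of order $1/N_2$ is needed (\S\ref{ss:bias}).
\item The noise term carries a factor $\eta$, the constant $\gamma$ is measured relative to $\Sigma_t$, and $\tau_t$ has $\delta/(2T)$ in place of $\delta$ (\S\ref{ss:norm}).
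\end{enumerate}
\end{remark}

\section{Counterexamples to the Printed Statement}\label{sec:counter}

This section is not used in the proof of Theorem~\ref{thm:main}. Throughout it, $\delta$ is fixed.

\subsection{The Radius of the Basin}\label{ss:radius}

Take $T=r$, $d_x=2r$, $d_y=1$ and zero noise, which satisfies \eqref{eq:noise} with $\sigma_t=1$. Let $e_t$ be the standard basis of $\R^r$, let $v=r^{-1/2}\sum_te_t$ and $\eps=(r+1)^{-1/2}$, and set
\[
F_t=\sqrt r\,e_t^\top,\qquad \Phi=[\,I\ \ 0\,],\qquad \Phi_\star=\eps\,[\,\sqrt r\,I\ \ I\,].
\]
Then $\lmin=\lmax=1$, $L=r$ and $\dist(\Phi,\Phi_\star)=\|v^\top\Phi P\|=\eps$. The covariates of task $t$ are iid copies of $(z,\ g-e_tv^\top z)$, where $z,g\sim\mathcal N(0,I_r)$ are independent. This linear map of $(z,g)$ and its inverse have norm at most $2$, so $\kappa\le16$. Hence the printed hypotheses hold for $r\ge1600^2$ and large $N_1,N_2$.

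The label is $y=\sqrt r\,\eps\,(\sqrt r\,z_t-v^\top z+g_t)$. As $N_1\to\infty$, the fitted weights therefore converge almost surely to $\sqrt r\,\eps\,(\sqrt r\,e_t-v)^\top$, which annihilates $v$. Thus $\hbF v\to0$, and \eqref{eq:update} gives $v^\top\bar\Phi\to v^\top\Phi$. It follows that $\liminf\dist(\Phi_+,\Phi_\star)\ge\eps$ for every fixed $\eta$. This contradicts \eqref{eq:printed} as $N_1,N_2\to\infty$. On these instances the radius in \eqref{eq:burn} is optimal up to a constant.

The step that fails in \cite{ztam} is an inequality of the form $\sum_tB_t^\top F_t^\top F_tB_t\preceq\max_t\|B_t\|^2\sum_tF_t^\top F_t$. It is false because the matrices $B_t$ can send one vector to the strongest direction of every $F_t$.

\subsection{The Bias under Feedback}\label{ss:bias}

Take $r=d_y=1$, $d_x=2$, $F_t=1$, $\Phi=\Phi_\star=(1,0)$, $\eta=\frac12$, $N_1=N_2=n$ and $T=n^3$. Generate every batch independently, from independent fair bits $a_1,\dots,a_{n+1}\in\{0,1\}$ and fair signs $s_1,\dots,s_n$, by
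\[
x_i=s_i\,(1-a_i,\ a_i)^\top,\qquad w_i=s_i\,(2a_{i+1}-1).
\]
The covariates are iid with covariance $I/2$, and $w_i$ is a fair sign given $(x_{\le i},w_{<i})$. So the printed hypotheses hold for large $n$.

Let $K=\sum_{i\le n}a_i$. Outside an event of probability at most $4T2^{-n}$, every batch has $0<K<n$, and then $W^\top X(X^\top X)^{-1}=(Q',Q)$, where
\[
Q=\frac1K\sum_{i\le n}a_i(2a_{i+1}-1),\qquad Q'=\frac1{n-K}\sum_{i\le n}(1-a_i)(2a_{i+1}-1).
\]
Define these variables everywhere by $0/0=0$. Both lie in $[-1,1]$, and $Q'$ has the law of $-Q$. By exchangeability, $\Ex[\sum_{i\le n}a_ia_{i+1}\mid K]=K(K-1)/n+K/(2n)$. Hence $\Ex[Q\mid K]=(2K-n-1)/n$ for $K\ge1$, and $\Ex Q=-1/n+O(2^{-n})$.

The first coordinate of $\bar\Phi$ has absolute value at most $3$. The second equals $\frac1{2T}\sum_t(1+Q'_{t,1})Q_{t,2}$, which lies in $[-1,1]$, has mean $-(1+o(1))/(2n)$, and has variance at most $n^{-3}$. By Chebyshev's inequality, $\dist(\Phi_+,\Phi_\star)\ge1/(10n)$ with probability tending to one. The right side of \eqref{eq:printed} is only $O(n^{-2}\sqrt{\log n})$.

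\subsection{Normalizations}\label{ss:norm}

\emph{The factor $\eta$.} Multiply all $F_t$ and $w_i$ by $\theta\in(0,1)$, and $\eta$ by $\theta^{-2}$. The iterate $\Phi_+$ is unchanged and the printed hypotheses persist, but $\savg$ is multiplied by $\theta^2$. Without the factor $\eta$, one could therefore erase the noise term. When $\eta\le1$, the factor only improves the bound.

\emph{The constant $\gamma$.} Multiplying all $x_i$ and $w_i$ by $\theta$ also leaves $\Phi_+$ unchanged. A subgaussian constant measured against $\|v\|^2$ would tend to zero with $\theta$, and the burn-in would not even ensure $N_2\ge d_x$.

\emph{The factor $T$ in $\tau_t$.} Let $d_x=2$, and let each trajectory repeat one standard Gaussian vector with probability $\delta/(2N)$ and be iid standard Gaussian otherwise. Then $\beta(k)\le(\delta/N)2^{-k/N}$ for $k\le N$, so the printed mixing time is $1$. Yet for $T=N^2$, some task has a singular sample covariance with probability tending to one.

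\section{Discussion and Future Work}

The descent guarantee for \texttt{DFW} follows from the two identities \eqref{eq:two} and from bounds on $\|D\|$ and $\|E\|$. Lemma~\ref{lem:det} does not use the fact that the weights come from least squares, so it applies to any estimator with small $\|D\|$. We have not determined the optimal dependence of $\mathsf B$ on the dimension and the mixing time. It would also be useful to remove the bias without discarding samples.

\appendix

\section{Theoretical Analysis}\label{app}

\subsection{Preliminaries}

We use two textbook facts \cite[\S\S4.2, 4.4 and 2.7]{vershynin}.
\begin{enumerate}[label=(F\arabic*), itemsep=1pt]
\item The unit sphere of $\R^k$ has a $\frac14$-net of at most $9^k$ points. For any matrix $A$, $\|A\|\le2\max u^\top Av$ over a pair of such nets. If $A$ is symmetric, $\|A\|\le2\max|v^\top Av|$ over one net.
\item If $\Ex\xi^2=1$ and $\Ex e^{s\xi}\le e^{\gamma^2s^2}$ for all $s$, then $\gamma^2\ge\frac12$, and $\Ex e^{s(\xi^2-1)}\le e^{C\gamma^4s^2}$ for $|s|\le c/\gamma^2$.
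\end{enumerate}
The next two lemmas are of a standard kind, and we include their proofs.

\begin{lemma}[Sample covariance]\label{lem:cov}
Under Assumption~\ref{ass}, let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$ for $n$ consecutive covariates of one task. Fix a $k$-dimensional subspace $U$, an integer $m\ge1$ and $\alpha\in(0,1)$. If $\zeta:=C\gamma^2\sqrt{m(k+\log(1/\alpha))/n}\le1$, then with probability at least $1-\alpha-n\beta(m)$,
\[
|v^\top(\hat\Sigma-\Sigma)v|\le\zeta\,v^\top\Sigma v\qquad\text{for all }v\in U.
\]
\end{lemma}

\begin{proof}
Split the indices into residue classes $I_1,\dots,I_m$ modulo $m$. Within $I_j$, replace the conditional law of each covariate given its predecessors by $\nu$, starting from the last. Each replacement costs at most $\beta(m)$ in total variation. Maximal coupling thus gives a sequence $\tilde x$ that is iid within each class and equals $x$ except with probability $n\beta(m)$.

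Fix $v$ with $v^\top\Sigma v=1$ and put $q_i=(v^\top\tilde x_i)^2-1$. By H\"older's inequality and (F2),
\[
\Ex\exp\Big(s\sum_iq_i\Big)\le\prod_{j=1}^m\Big(\Ex\exp\Big(ms\sum_{i\in I_j}q_i\Big)\Big)^{1/m}\le\exp(C\gamma^4mns^2)\qquad\text{for }|s|\le\frac c{m\gamma^2}.
\]
Take $|s|$ to be a small multiple of $\zeta/(m\gamma^4)$. Markov's inequality gives
\[
\prob\Big(\Big|\sum_iq_i\Big|>\frac{n\zeta}2\Big)\le2\exp\Big(-\frac{cn\zeta^2}{m\gamma^4}\Big)\le9^{-k}\alpha.
\]
Now apply (F1) in $U$ with the inner product defined by $\Sigma$.
\end{proof}

\begin{lemma}[Martingale sum]\label{lem:mart}
Let $\xi_j\in\R^p$ be adapted to a filtration $(\mathcal G_j)$, and let $b_j\in\R^q$ and $\varsigma_j\ge0$ be $\mathcal G_{j-1}$-measurable. Suppose that $\Ex[\exp(u^\top\xi_j)\mid\mathcal G_{j-1}]\le\exp(\varsigma_j^2\|u\|^2)$ for all $u$. Fix $V>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the finite sums $S=\sum_j\xi_jb_j^\top$ and $A=\sum_j\varsigma_j^2b_jb_j^\top$ satisfy
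\[
\|A\|\le V\quad\Longrightarrow\quad\|S\|\lesssim\sqrt{V\,(p+q+\log(1/\alpha))}.
\]
\end{lemma}

\begin{proof}
For unit vectors $u,v$, successive conditioning gives $\Ex\exp(s\,u^\top Sv-s^2v^\top Av)\le1$. Markov's inequality with $s=h/(2V)$ yields $\prob(u^\top Sv\ge h,\ \|A\|\le V)\le e^{-h^2/(4V)}$. Take a union bound over the at most $9^{p+q}$ pairs in (F1).
\end{proof}

\subsection{Bounding the Contraction: Proof of Lemma~\ref{lem:det}}

The singular values of $\Phi_\star\Phi^\top$ lie in $[\sqrt{1-\eps^2},1]$. Since $\hbF=\bF\Phi_\star\Phi^\top+D$, every unit vector $v$ satisfies
\[
0.9798\sqrt{\lmin}\le\|\hbF v\|\le1.02\sqrt{\lmax},\qquad\text{and hence}\qquad\|Dv\|\le\tfrac1{48}\|\hbF v\|.
\]
As $0.956\cdot1.02^2<1$, we get $aI\preceq H\preceq I$ with $a=0.96\,\eta\lmin$. Put $\rho=1-\frac{47}{48}a=1-0.94\,\eta\lmin$ and $\omega=\eta\|E\|$. Distances are at most $1$, so we may assume $\omega\le\frac13$.

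Fix a unit vector $v$, and let $u=v^\top\bar\Phi$ and $h=v^\top Hv\in[a,1]$. The second identity in \eqref{eq:two} gives
\begin{equation}\label{eq:length}
\|u\|\ge u\Phi^\top v\ge1-\eta\|\hbF v\|\|Dv\|-\omega\ge1-\frac h{48}-\omega\ge\frac12 .
\end{equation}
Next we use $(I-H)^2\preceq(1-a)(I-H)$, the AM--GM inequality, and $h\ge a$:
\[
\|(I-H)v\|\le\sqrt{(1-a)(1-h)}\le1-\frac{a+h}2\le1-\frac{47a+h}{48}\le\rho\Big(1-\frac h{48}\Big).
\]
The first identity in \eqref{eq:two}, together with \eqref{eq:length}, now gives
\[
\|uP\|\le\rho\eps\Big(1-\frac h{48}\Big)+\omega\le\rho\eps\,(\|u\|+\omega)+\omega\le(\rho\eps+3\omega)\,\|u\|.
\]
By \eqref{eq:length}, $\bar\Phi$ has rank $r$, so it has the same row space as $\Phi_+$. Maximizing $\|uP\|/\|u\|$ over $v$ proves the lemma. \qed

\subsection{Bounding the Weights and the Noise: Proof of Proposition~\ref{prop:stat}}\label{app:stat}

Let $\alpha=\delta/(10T)$ and $m_t=\lceil\tau_t\rceil$, so that $N\beta_t(m_t)\le\delta/(2T)$. Apply Lemma~\ref{lem:cov} to each first batch, with $U$ spanned by the rows of $\Phi$ and $\Phi_\star$, so that $k\le2r$. Apply it also to each second batch, with $U=\R^{d_x}$. By \eqref{eq:burn}, $\zeta\le0.1$ in every case. The total failure probability is at most $0.7\delta$.

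We use Lemma~\ref{lem:mart} in three steps below, and each step adds $0.1\delta$ to the failure probability. We work on the intersection of all these events. No conditioning on them is needed, because the conclusion of that lemma is an implication.

\paragraph{The weights.} Fix a task and write $X,W,Z$ for its first batch. Let $\Delta=\Phi_\star(I-\Phi^\top\Phi)$, which has norm $\eps$ and rows in $U$. Then
\[
D_t:=\hat F_t-F_t\Phi_\star\Phi^\top=(F_t\Delta X^\top+W^\top)\,Z(Z^\top Z)^{-1}.
\]
The covariance bound gives $\|\Delta X^\top\|^2\le1.1N_1\|\Sigma_t\|\eps^2$ and $\|Z(Z^\top Z)^{-1}\|^2\le1/(0.9N_1\lambda_t)$. So the first term has norm at most $1.11\sqrt\kappa\,\eps\|F_t\|$.

For the second term, put $G=\Phi\Sigma_t\Phi^\top\succeq\lambda_tI$ and $b_i=G^{-1/2}\Phi x_i$. The eigenvalues of $\sum_ib_ib_i^\top$ lie in $[0.9N_1,1.1N_1]$. Lemma~\ref{lem:mart}, with $\xi_i=w_i$, $V=1.1\sigma_t^2N_1$ and level $\alpha$, gives
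\[
\psi_t:=\|W^\top Z(Z^\top Z)^{-1}\|=\Big\|\Big(\sum_iw_ib_i^\top\Big)\Big(\sum_ib_ib_i^\top\Big)^{-1}G^{-1/2}\Big\|\lesssim\sigma_t\sqrt{\frac{d_y+r+\ell}{\lambda_tN_1}}.
\]
By the condition on $N_1$, we have $\psi_t\le10^{-3}\|F_t\|$ for all $t$, and $\frac1T\sum_t\psi_t^2\le10^{-6}\lmin$. Since $\sqrt\kappa\,\eps\le\frac1{60}$, it follows that $\|\hat F_t\|\le2\|F_t\|$. Moreover,
\[
\|D\|\le\Big(\frac1T\sum_t\|D_t\|^2\Big)^{1/2}\le1.11\,\eps\sqrt{\kappa L}+10^{-3}\sqrt{\lmin}\le\frac1{50}\sqrt{\lmin}.
\]

\paragraph{The noise.} From now on $X_t,W_t$ refer to the second batch, and $\hat\Sigma_t=X_t^\top X_t/N_2$. Let $M_t=\hat\Sigma_t$ if the noise is exogenous, and $M_t=\Sigma_t$ otherwise. Consider
\[
E_0=\frac1{TN_2}\sum_t\hat F_t^\top W_t^\top X_tM_t^{-1}=\sum_{t,i}\xi_{t,i}b_{t,i}^\top,\qquad
\xi_{t,i}=\hat F_t^\top w_i^{(t)},\quad b_{t,i}=\frac{M_t^{-1}x_i^{(t)}}{TN_2}.
\]
At the start, reveal all first batches, and in the exogenous case all covariates too. Then reveal the second batches task by task in time order, each covariate before its noise. In this filtration $b_{t,i}$ is predictable. By \eqref{eq:noise} and the independence of the tasks, Lemma~\ref{lem:mart} applies with $\varsigma_{t,i}=\sigma_t\|\hat F_t\|$. For either choice of $M_t$ we have $\|M_t^{-1}\hat\Sigma_tM_t^{-1}\|\le2/\lambda_t$, so
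\[
\Big\|\sum_{t,i}\varsigma_{t,i}^2b_{t,i}b_{t,i}^\top\Big\|\le\frac1{T^2N_2}\sum_t4\sigma_t^2\|F_t\|^2\cdot\frac2{\lambda_t}=\frac{8\sigma_0^2}{TN_2}.
\]
One application at level $\delta/10$ gives $\|E_0\|\lesssim\sigma_0\sqrt{(d_x+\log(1/\delta))/(TN_2)}$, since $r\le d_x$. For exogenous noise $E=E_0$, and the proof is complete.

\paragraph{The bias.} Otherwise,
\[
E-E_0=\frac1{TN_2}\sum_t\big(\hat F_t^\top W_t^\top X_t\Sigma_t^{-1/2}\big)\big(\Sigma_t^{1/2}\hat\Sigma_t^{-1}\Sigma_t^{1/2}-I\big)\Sigma_t^{-1/2}.
\]
Apply Lemma~\ref{lem:mart} to each task, with the same $\xi_{t,i}$, with $b_i=\Sigma_t^{-1/2}x_i$ and $V=5\sigma_t^2\|F_t\|^2N_2$, at level $\alpha$. It bounds the first factor by $C\sigma_t\|F_t\|\sqrt{N_2(d_x+\ell)}$. The second factor has norm at most $\zeta/(1-\zeta)\lesssim\gamma^2\sqrt{\tau_t(d_x+\ell)/N_2}$. By Cauchy--Schwarz,
\[
\|E-E_0\|\lesssim\frac{\gamma^2(d_x+\ell)}{N_2}\cdot\frac1T\sum_t\frac{\sqrt{\tau_t}\,\sigma_t\|F_t\|}{\sqrt{\lambda_t}}\le\mathsf B.
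\]
This proves Proposition~\ref{prop:stat}, and with it Theorem~\ref{thm:main}. \qed

\subsection{Subsampling: Proof of Corollary~\ref{cor:thin}}

Task $t$ keeps the samples with indices $N_1+jm_t$, for $1\le j\le n_t:=\lfloor N_2/m_t\rfloor$. Generate its first batch, and then the retained covariates and noises in time order, each from its conditional law given the variables already generated. By the tower property, the noise kernels satisfy the bound in \eqref{eq:noise}. After redefining them on a null set, they satisfy it everywhere.

Replace the kernel of each retained covariate by $\nu_t$, starting from the last. This changes the joint law by at most $n_t\beta_t(m_t)$ in total variation. That is within the amount $N_2\beta_t(m_t)$ that \S\ref{app:stat} allotted to the second batch.

Under the new law the first batch is unchanged. The second batch has iid covariates, each independent of everything before it, so its noise is exogenous. We now repeat \S\ref{app:stat}, using $m=1$ and sample size $n_t$ for the second batch. Since $n_t\ge N_2/(4\tau_t)$, the covariance bounds hold. In the noise step we may take
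\[
V=\frac8{T^2}\sum_t\frac{\sigma_t^2\|F_t\|^2}{\lambda_tn_t}\le\frac{32\,\savg^2}{TN_2}.
\]
Lemma~\ref{lem:det} then gives the result. \qed

\end{document}
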